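# A Universal Power Law for Spike Flow Graphs of Dilute or Primed Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spike flow model of Piękniewski and Schreiber, in which $N$ neurons of unbounded capacity exchange $n$ units of charge under Metropolis dynamics with random weights. Its power law with exponent $\gamma=2$ was derived for Gaussian weights through a heuristic winner-take-all approximation. We prove a quantitative and universal form of this law for the network dynamics itself, with $n$ proportional to $N$. The weights may be any independent, centred, uniformly sub-Gaussian variables of unit variance, and the inverse temperature may be any $\beta\ge N^{-1/2+\kappa}$ with $\kappa>0$ fixed. The initial state must be independent of the weights, have a bounded exponential moment, and be either *dilute* ($n/N$ is small) or *primed* (a small group of neurons holds a large charge). Then, with high probability, the network freezes after $\Theta(N^3)$ steps and its $k$-th largest in-degree is $(n/k)(1+O((k/N)^c))$, simultaneously for all $k$. The law fails for $\beta\le N^{-1/2}$. A constant initial state can be primed by adding an arbitrarily small fraction of the total charge, but the exactly constant state is not covered.

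*Key words:* Scale-free graph, spike flow model, winner-take-all dynamics, universality

## 1. Introduction

Power laws for vertex degrees have been reported in many natural and artificial networks, and much work has gone into finding mechanisms that produce them, see (Albert and Barabási, 2002). The best known mechanism combines growth with preferential attachment (Barabási and Albert, 1999). A different one, acting in a neural network of fixed size, was proposed in (Piękniewski and Schreiber, 2008). There neurons exchange unit charges under a spin glass Hamiltonian, and the transfers form the *spike flow graph*. The main theorem of that paper asserts that, for Gaussian weights and low temperature, this graph is scale-free with exponent 2. The authors also conjecture that the result extends to other weights and other dynamics.

Their argument has two parts. First, the network is replaced by a *winner-take-all* chain, in which neurons are ranked by their *support* and each unit of charge jumps to a uniformly chosen better neuron. Second, a unit is shown to visit rank $k$ of this chain with probability about $1/k$. The second part is well understood. The same law appears for sample space reducing processes (Corominas-Murtra et al., 2015), and limit theorems for the spectrum of the winner-take-all graph are proved in (Schreiber, 2008). A geometric variant of the model is developed in (Piersa et al., 2010). The first part, however, is heuristic, and Schreiber (2008) describes the original analysis as semi-rigorous. We know of no earlier proof of the power law for the network dynamics itself. The difficulty is that the configuration depends on the weights, so the neglected interactions cannot be treated as independent noise.

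In this paper we prove the winner-take-all approximation for dilute or primed initial states, as defined in Section 2, with total charge $n$ proportional to $N$. For these states we strengthen the original theorem in three ways.

- We obtain an error term over the whole range of degrees: for $1\le d\le n$, the number of neurons with in-degree above $d$ is $n/d+O(nd^{-1-c}+1)$.
- We prove the conjectured universality for independent, centred, uniformly sub-Gaussian weights of unit variance, which need not be identically distributed.
- We replace low temperature by $\beta\ge N^{-1/2+\kappa}$, and show that the exponent $-1/2$ is sharp.

The original theorem does not specify an initial state, and the simulations accompanying it give all neurons the same charge. Our proof covers that state only after an arbitrarily small priming.

Supports, the elite and the winner-take-all rule are ideas of Piękniewski and Schreiber (2008). The union bounds and exponential martingales we use are standard. The main new tool is a truncated energy which shows that charge, once collected by the elite, seldom leaks back.

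Section 2 gives the model and the assumptions. Section 3 contains estimates valid for all configurations at once. Section 4 establishes the winner-take-all approximation, and Section 5 deduces the main result, Theorem 1. Section 6 discusses what remains open.

## 2. Basic model

A configuration is a vector $\sigma\in\{0,1,2,\dots\}^N$ of neuronal charges. Given symmetric weights $w_{ij}$ with $w_{ii}=0$, its energy is
$$\mathcal H(\sigma)=\tfrac12\sum_{i\ne j}w_{ij}|\sigma_i-\sigma_j|.$$
At each step an ordered pair $i\neq j$ is chosen uniformly. If $i$ is *charged*, meaning $\sigma_i>0$, one unit moves from $i$ to $j$ with probability $\min(1,e^{-\beta\Delta\mathcal H})$. Let $F_{i\to j}$ count these transfers. The in-degree of $j$ is $D_j=\sum_iF_{i\to j}$, and $D_{(1)}\ge\dots\ge D_{(N)}$ are the ordered in-degrees.

Fix $\nu\geq 1/2$, $\kappa\in(0,1/2)$ and $\bar\alpha\ge1$. We let $N\to\infty$ under the following assumptions.

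**(W)** The weights $w_{ij}$, $i<j$, are independent, with mean 0, variance 1 and $\mathbb Ee^{\lambda w_{ij}}\le e^{\nu\lambda^2}$ for all real $\lambda$.

**(T)** $N^{-1/2+\kappa}\le\beta\le\infty$.

**(I)** The initial state $\sigma^0$ is deterministic, its total charge satisfies $n/N\to\alpha\in(0,\bar\alpha]$, and $N^{-1}\sum_ie^{\sigma^0_i/h}\le3$ for a constant $h$. Moreover, it is either

- *dilute*: $\alpha<\alpha_0$, or
- *primed*: $h\ge h_0$, and at least $Nh^{-3/2}$ neurons have $\sigma_i^0\ge h$.

The positive constants $\alpha_0(\nu,\kappa)$ and $h_0(\nu,\kappa,\bar\alpha)$ are determined by the proof. Random initial states independent of the weights are handled by conditioning.

For example, placing $\lfloor\alpha N\rfloor$ units independently and uniformly gives a dilute state if $\alpha<\alpha_0$. Any state with bounded charges becomes primed if $\lceil Nh^{-3/2}\rceil$ neurons are raised to a large integer charge $h$. This adds at most $Nh^{-1/2}+h$ units.

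In the dilute case we take $\bar\alpha=1$ and enlarge $h$. Thus in both cases $h\ge h_0$ and $n/N\ge1/h$. Until Section 5, the letters $C,c$ denote positive constants that depend only on $\nu,\kappa,\bar\alpha$ and may change between occurrences. We choose $h_0$ after these constants, and take $N$ large last. "W.h.p." means with probability tending to 1.

Put $J_{ij}=-w_{ij}/\sqrt N$, and call $S_i=\sum_jJ_{ij}$ the *support* of $i$. In terms of the layers $L_a=\{i:\sigma_i\ge a\}$,
$$\mathcal E(\sigma):=-\frac{\mathcal H(\sigma)}{\sqrt N}=\sum_{a\ge1}\Big(\sum_{i\in L_a}S_i-\sum_{i,j\in L_a}J_{ij}\Big).\tag{1}$$
We write $K=\rho N$ for the number of charged neurons, and $\ell(u)=\log(e/u)$. Define
$$U_i=S_i-2\sum_{j:\,\sigma_j\ge\sigma_i}J_{ij},\qquad V_i=S_i-2\sum_{j:\,\sigma_j>\sigma_i}J_{ij},$$
except that $U_i=S_i$ when $\sigma_i=0$. Let $R_i=\max(|U_i-S_i|,|V_i-S_i|)$. By (1), a transfer from $i$ to $j$ increases $\mathcal E$ by the *gain*
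$$g_{ij}=V_j-U_i+2J_{ij}\mathbf 1\{\sigma_i=\sigma_j+1\}.$$

Let $\varepsilon=N^{-\kappa/2}$. W.h.p. $\max|J_{ij}|\le\varepsilon/2$, and we assume this. A proposal with gain below $-\varepsilon$ is accepted with probability at most $\exp(-N^{\kappa/2})$. So w.h.p. none is accepted in the first $\exp(N^{\kappa/3})$ steps, and in proving Theorem 1 we may forbid such transfers. Let $p_{ij}$ be the resulting acceptance probability, with $p_{ij}=0$ if $\sigma_i=0$ or $i=j$. For charged $i$ and $j\ne i$,
$$|g_{ij}-(V_j-U_i)|\le\varepsilon,\qquad p_{ij}=\begin{cases}1&\text{if }V_j>U_i+2\varepsilon,\\0&\text{if }V_j<U_i-2\varepsilon.\end{cases}\tag{2}$$

We let each step last $1/(N-1)$ units of time, and round all times to multiples of this. For a predictable quantity $f=f_{ij}$ attached to transfers, write
$$\langle f\rangle=\frac1{N^2}\sum_{i,j}p_{ij}f_{ij},\qquad [f]_s^t=\frac1N\sum_{\text{transfers in }(s,t]}f .$$
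Given the weights, $\int_s^t\langle f\rangle$ is the compensator of $[f]_s^t$. Suppose $0\le f\le B$ and $0<\theta\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes
$$\exp\Big(\frac NB\Big(\pm\theta[f]_s^t-(\pm\theta+\theta^2)\int_s^t\langle f\rangle\Big)\Big)$$
are supermartingales. Hence for fixed $s$, with probability at least $1-2e^{-\lambda}$,
$$\Big|[f]_s^t-\int_s^t\langle f\rangle\Big|\le\theta\int_s^t\langle f\rangle+\frac{B\lambda}{\theta N}\qquad\text{for all }t\ge s.\tag{3}$$

## 3. Supports and ground states

The estimates of this section hold simultaneously for all configurations. They therefore apply however the dynamics correlates the configuration with the weights.

**Lemma 1.** *W.h.p., for every nonzero configuration of total charge at most $n$ and every set $A$ of $uN\ge1$ neurons,*
$$\sum_{i\in A}|S_i|\le C|A|\sqrt{\ell(u)},\qquad\Big|\sum_{i,j\in A}J_{ij}\Big|\le C|A|\sqrt{u\ell(u)},\tag{4}$$
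$$\sum_{i\in A}R_i\le CN\rho\sqrt{u\ell(\rho)}\qquad\text{if }u\le\rho.\tag{5}$$

*Proof.* Fix the signs inside the absolute values and, for each $R_i$, the term attaining the maximum. The three left sides become linear forms in the weights. Their sums of squared coefficients are at most $CuN$, $Cu^2N$ and $Cu\rho N$, respectively. A form for which this sum is $s$ exceeds $\sqrt{4\nu s\lambda}$ with probability at most $e^{-\lambda}$.

For given $|A|$, there are at most $\exp(CNu\ell(u))$ forms in (4). There are $\binom NK\binom nK$ configurations with $K$ charged neurons and total charge at most $n$. So for given $K$ and $|A|\le K$, there are at most $\exp(CN\rho\ell(\rho))$ forms in (5). Take $\lambda$ to be a large multiple of the respective exponent. Since $k\ell(k/N)\ge\log N$ for $1\le k\le N$, the union bound also covers all sizes. ∎

In particular $|S_i|$, $R_i$ and $|g_{ij}|$ are at most $C\sqrt N$.

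Let $\mathcal I_\eta=\{i:R_i>\eta\}$. Suppose $\eta^2\ge C_1\rho\ell(\rho)$, with $C_1$ a large constant. Then (5) shows that $\mathcal I_\eta$ has no subset of size $K$. Applying (5) to $\mathcal I_\eta$ itself gives
$$|\mathcal I_\eta|\le\frac{CN\rho^2\ell(\rho)}{\eta^2},\qquad\sum_{i\in\mathcal I_\eta}R_i\le\frac{CN\rho^2\ell(\rho)}{\eta}.\tag{6}$$
Call a configuration *sparse* if $\rho\le\rho_0$, where $\rho_0\le10^{-4}$ is a constant small enough for the arguments of this section. For a suitable constant $C_2$, (6) yields
$$|\mathcal I_{C_2}|\le K/10\ \text{ always},\qquad|\mathcal I_\eta|\le K\sqrt\rho\ \text{ if $\sigma$ is sparse and }\eta\ge\rho^{1/5}.\tag{7}$$
The hypothesis of (6) holds in both cases. We let $\alpha_0$ be the value of $\rho_0$ for $\bar\alpha=1$, so a dilute system is always sparse.

From now on neurons are numbered so that $S_1\ge\dots\ge S_N$. Let $\bar\Phi$ be the standard normal tail function.

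**Lemma 2.** *W.h.p. $S_k\ge\sqrt{\ell(k/N)}$ for all $k\le cN$, and*
$$S_k-S_j\ge\frac{c\,\delta^{12}}{\ell(k/N)}\qquad\text{whenever }j\ge(1+\delta)k\text{ and }N^{-1/50}\le\delta\le1.\tag{8}$$
*Moreover, fix $y$ and a set of $\Theta(N)$ neurons chosen independently of the weights. The proportion of its members with support at least $y$ tends to $\bar\Phi(y)$ in probability.*

*Proof.* We use Proposition 4.6 of (Chen et al., 2013). If $\xi_1,\dots,\xi_m$ are independent and centred, with unit variance and $\mathbb Ee^{\sqrt{|\xi_i|}}$ uniformly bounded, then
$$\mathbb P\Big(\sum\xi_i\ge y\sqrt m\Big)=\bar\Phi(y)\big(1+O((1+y^3)/\sqrt m)\big),\qquad0\le y\le m^{1/6}.$$
For $y<0$ we use the Berry–Esseen theorem.

Consider two neurons before renumbering, and condition on the weight joining them. Except with probability $O(e^{-c\log^2N})$, this weight has modulus at most $\log N$. The two supports are then independent, and each has tail function
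$$\bar\Phi(y)(1+O(N^{-2/5}))\qquad\text{uniformly in }y\le2\sqrt{\log N}.\tag{9}$$
Chebyshev's inequality now gives the last assertion. Also, if $Z(y)$ counts the supports that are at least $y$ and $\mu=N\bar\Phi(y)\ge1$, then
$$\mathbb E(Z(y)-\mu)^2\le C(\mu+N^{-2/5}\mu^2).$$

Let $m$ be a power of two between $(\log N)^{1/6}$ and $N^{1/10}$. We claim that, except with probability $O(m^{-1/4})$,

(a) $|N\bar\Phi(S_k)/k-1|\le m^{-1/4}$ for all $k\ge m$;

(b) $S_k-S_{k+1}\ge m^{-3}/\sqrt{\log N}$ for all $k\le m$.

For (a), put $\zeta=m^{-1/4}/10$ and require $|Z-\mu|\le\zeta\mu$ at all levels $\mu=N(1+\zeta)^{-a}\ge m/4$, $a=0,1,\dots$. This fails with probability $O(\zeta^{-3}(m^{-1}+N^{-2/5}\log N))=O(m^{-1/4})$. Otherwise (a) follows by monotonicity.

Given (a), the first $m+1$ supports exceed the level at which $\mu=3m$. By (9), the expected number of pairs of supports above this level and within $m^{-3}/\sqrt{\log N}$ of each other is $O(m^2(m^{-3}+N^{-2/5}))=O(1/m)$. This proves (b).

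Thus w.h.p. (a) and (b) hold for all these $m$. The lower bound on $S_k$ follows from (a) for the smallest $m$, and from monotonicity for smaller $k$.

For (8), take the smallest available $m\ge(10/\delta)^4$. If $k\le m$, then (b) gives a gap of at least $c\delta^{12}/\log N$, which suffices. If $k>m$, then (a) gives $\bar\Phi(S_j)\ge(1+\delta/2)\bar\Phi(S_k)$. We conclude using $|(\log\bar\Phi)'(y)|\le1+y_+$ and $S_k\le C\sqrt{\ell(k/N)}$. ∎

We now fix weights satisfying Lemmas 1 and 2. Let $\sigma^*$ be the configuration with all $n$ units in neuron 1. Define the *activity* of a configuration by
$$\mathcal B=\langle1\rangle+\rho^2,$$
and let $m_i=|\{j:p_{ij}>0\}|$.

**Lemma 3.** *The state $\sigma^*$ is the unique ground state of total charge $n$, and it is absorbing. Every other sparse configuration of total charge $n$ has the following properties.*

(a) *If $m_i\ge40K$, then at least $m_i/4$ neurons $j$ have $p_{ij}=1$ and $g_{ij}\ge c/\ell(\rho)$.*

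(b) $\langle g_+\rangle\ge c\mathcal B/\ell(\rho)$.

*Proof.* Consider a layer of size $k=uN\ge2$. At least half its members have rank above $k/2$. By (8), its mean support is therefore at most $S_1-c/\ell(u)$. If $u\le\rho_0$, then (4) shows that its term in (1) is less than $kS_1$. If $u>\rho_0$, the term is at most $Ck<kS_1$. A singleton other than $\{1\}$ contributes less than $S_1$. So $\sigma^*$ is the unique maximizer of $\mathcal E$. It is absorbing by (2), because in $\sigma^*$ we have $U_1=S_1$ and $V_j\le S_j+\varepsilon$, while $S_1-S_2\ge c/\log N$.

Put $\eta=\rho^{1/5}$ and $\mathcal I=\mathcal I_\eta$. By (7), $|\mathcal I|\le K/100$.

(a) Some $k\notin\mathcal I$ with $k\ge2m_i/3$ has $p_{ik}>0$. Hence $U_i\le S_k+\eta+2\varepsilon$. By (8), every $j\le m_i/3$ outside $\mathcal I\cup\{i\}$ has
$$g_{ij}\ge c/\ell(\rho)-2\eta-3\varepsilon\ge c/(2\ell(\rho)),$$
and so $p_{ij}=1$. There are at least $m_i/4$ such $j$.

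(b) By (a), $\langle1\rangle\le40\rho^2+C\ell(\rho)\langle g_+\rangle$. It remains to show $\langle g_+\rangle\ge c\rho^2/\ell(\rho)$. Suppose $K\ge100$. Outside $\mathcal I$ there are at least $K/3$ charged neurons of rank above $K/2$, and at least $K/5$ neurons of rank at most $K/4$. Each transfer from the first group to the second has gain at least $c/\ell(\rho)$ and is accepted. If $K<100$, then $\mathcal I$ is empty by (7). Some $i\ge2$ is charged, and the single pair $(i,1)$ suffices. ∎

## 4. Winner-take-all dynamics

Let $\tau$ be the hitting time of $\sigma^*$, and put
$$X_t=\int_0^t\rho_s\,ds,\qquad M_t=h+X_t.$$

We use two consequences of (3). First, take $B=C\sqrt N$, $\theta=N^{-1/5}$ and $\lambda=\log^2N$. For any polynomially large family of functions $0\le f\le B$, w.h.p.
$$\Big|[f]_s^t-\int_s^t\langle f\rangle\Big|\le N^{-1/5}\Big(1+\int_s^t\langle f\rangle\Big)\qquad\text{for all }s\le t\le N^6.\tag{10}$$
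We assume this for all the functions to which it is applied below.

Second, take $f=\mathbf 1\{j\in A\}$, $B=\theta=1$ and $\lambda=5|A|\ell(|A|/N)$. The number of arrivals at $A$ has compensator at most $|A|X_t$. Take a union bound over $A$, and bound the initial charge by Jensen's inequality and (I). With $D_i(t)$ the in-degree at time $t$, we get that w.h.p.
$$\sum_{i\in A}\big(\sigma_i^0+D_i(t)\big)\le C|A|\,\ell(|A|/N)\,M_t\qquad\text{for all }A,t.\tag{11}$$

Thus the $k$-th largest charge at time $t$ is at most $CM_t\ell(k/N)$. By (4), the $k$-th largest $|S_i|$ is at most $C\sqrt{\ell(k/N)}$. It follows that, for $t\ge h$ and $s\le t$,
$$\ell(\rho_s)\le C\log t,\qquad|\mathcal E(\sigma(s))|\le CN\log t.\tag{12}$$
The first bound comes from applying (11) to the charged set. For the second, the $\lfloor N/t^2\rfloor$ largest values of $|S_i|$ contribute at most $CN$ to $\sum\sigma_i|S_i|$, and the others at most $Cn\sqrt{\log t}$. The double sums in (1) total at most $Cn$ in modulus.

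We work on the scales
$$x_0=h^{-1/40},\qquad x_{r+1}=x_r^2,\qquad t_r=x_r^{-100}.$$
A large $h_0$ makes every $x_r$ small. Call a time $s\le\min(\tau,N^6)$ *admissible* if the configuration is sparse throughout $[t_0,s)$. This requirement is empty when $s\le t_0$.

Let $s$ be admissible and $\max(s,h)\le t\le N^6$. By (10), (12) and the bound $g\ge-\varepsilon$,
$$C\log t\ge[g_+]_0^s-\varepsilon[1]_0^s\ge\tfrac12\int_0^s\langle g_+\rangle-2\varepsilon\int_0^s\langle1\rangle-1.$$
Non-sparse times contribute at most $2\varepsilon t_0=o(1)$ to the subtracted integral. Lemma 3(b) therefore gives
$$\int_0^s\mathcal B\,\mathbf 1\{\text{sparse}\}\le C\log^2t.\tag{13}$$

For small $x\ge N^{-1/2}$, let $k_x=\lceil xN\rceil$ and $y_x=S_{k_x}$. The first $k_x$ neurons form the *elite*. Define the *deficit*
$$\Psi_x=\frac1N\Big(\sum_i\sigma_i\max(S_i,y_x)-\mathcal E(\sigma)\Big)=\frac1N\sum_{a\ge1}\Big(\sum_{i\in L_a}(y_x-S_i)_++\sum_{i,j\in L_a}J_{ij}\Big).$$
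Transfers into the elite can increase it only through the interaction terms, while other transfers decrease it by at least their gain. The next lemma makes this quantitative.

**Lemma 4.** *For all sufficiently small $x\ge N^{-1/2}$ the following hold.*

(a) *Always $\rho\le\Psi_x+x^c$.*

(b) *If the configuration at time $s$ is sparse, then $\Psi_x\le CM_s\,\ell(\rho x)^3\,\mathcal B/x+C\mathcal B^{1/5}$.*

(c) *A transfer from $i$ to $j$ changes $N\Psi_x$ by at most $f^+_{ij}-f^-_{ij}$, where*
$$f^+_{ij}=(R_i+R_j)\mathbf 1\{j\le k_x\}+\varepsilon,\qquad f^-_{ij}=(g_{ij})_+\mathbf 1\{j>k_x\}.$$
*In sparse configurations, $\langle f^+\rangle\le Cx^c\ell(\rho)\mathcal B$.*

*Proof.* (a) By (4), a layer $L$ of size $uN$ contributes at least $|L|(y_x-C\sqrt{\ell(u)})$ to $N\Psi_x$. Also $y_x\ge\sqrt{\ell(2x)}$. For a small constant $c_1$, the contribution is thus at least $|L|$ whenever $u\ge x^{c_1}$. A smaller layer contributes at least $-C|L|x^{c_1/3}$. Hence $\Psi_x\ge\rho\mathbf 1\{\rho\ge x^{c_1}\}-Cx^{c_1/3}$, which gives (a).

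(b) Let $bN$ be the number of charged neurons outside the elite. If $\rho\ge x$, then $b\le\rho^2/x$. Otherwise take $\eta=x^{1/5}$. By (8), every charged $i>k_x$ outside $\mathcal I_\eta$ has $p_{ij}=1$ for all $j\le k_x/2$ outside $\mathcal I_\eta$. There are at least $xN/3$ such $j$, so $b\le3\langle1\rangle/x+|\mathcal I_\eta|/N$. Using (6), in both cases
$$b\le b':=\min(1,C\ell(\rho)\mathcal B/x),\qquad\text{where }b'\ge\rho^2.$$
The bounds on the ordered charges and supports give
$$\frac1N\sum_i\sigma_i(y_x-S_i)_+\le CM_s\int_0^{b'}\ell(u)\sqrt{\ell(ux)}\,du\le CM_s\,b'\,\ell(\rho x)^2.$$
By (4), the rest of $\Psi_x$ is at most $C\sqrt{\rho\ell(\rho)}\le C\mathcal B^{1/5}$.

(c) The change equals $\max(S_j,y_x)-\max(S_i,y_x)-g_{ij}$. For $j>k_x$ it is at most $-g_{ij}\le\varepsilon-(g_{ij})_+$. For $j\le k_x$ it is at most $S_j-S_i-g_{ij}\le R_i+R_j+\varepsilon$.

Let $Q=\langle(R_i+R_j)\mathbf 1\{j\le k_x\}\rangle$. If $K\ge k_x$, apply (5) to the charged set and to the elite:
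$$Q\le Cx\rho^{3/2}\sqrt{\ell(\rho)}+C\rho^2\sqrt{x\ell(\rho)}\le C\rho^2\sqrt{x\ell(\rho)}.$$
If $K<k_x$, apply (6) with $\eta=(2x)^{1/5}$:
$$Q\le2\eta\langle1\rangle+Cx\rho^2\ell(\rho)/\eta.$$
Finally, $\varepsilon\le x^\kappa$. ∎

Let $\tau_r$ be the first time at which $\Psi_{x_r}\le x_r$. Since $\Psi_x(\sigma^*)=0$, we have $\tau_r\le\tau$. Suppose $t_r\le N^6$, and let $s\le\min(\tau_r,t_r)$ be admissible. By Lemma 4(b) and (12), at sparse times before $s$ we have $\mathcal B\ge cx_r^5/(M_s\log^3t_r)$. So (13) implies that
$$\text{the total sparse time in }[0,s]\text{ is at most }M_sx_r^{-7}.\tag{14}$$

The next lemma is the only place where we use that the state is dilute or primed.

**Lemma 5.** *W.h.p. $\tau_0\le t_0$.*

*Proof.* Write $x=x_0$, so that $h=x^{-40}$. Let $s\le\min(\tau_0,t_0)$. The non-sparse time in $[0,s]$ is at most $X_s/\rho_0$, so (14) gives
$$s\le2M_sx^{-7}.\tag{15}$$
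It suffices to prove $X_s\le Cx^{-69}$, for then $s\le Cx^{-76}<t_0$.

In the dilute case all times are sparse. Then (13) and the Cauchy–Schwarz inequality give $X_s\le C\sqrt{t_0}\log t_0\le x^{-51}$.

In the primed case we find many neurons whose charge grows in proportion to $X_s$. Define $z$ by $\bar\Phi(z)=x^9$. Let $G$ be the set of neurons with $\sigma_i^0\ge h$ and $S_i\ge z$, which we call *seeds*. By Lemma 2, w.h.p. $|G|\ge Nx^{69}/2$, and at most $Nx^8$ neurons have support at least $z-C_2-2$.

Call $i$ *high* if $\sigma_i>\lfloor h/2\rfloor$, and *disturbed* if it is high and $R_i>1$. For a high neuron, $R_i$ is unchanged when $\sigma$ is replaced by $(\sigma-\lfloor h/2\rfloor)_+$. The latter configuration has at most $CN/h$ charged neurons. By (6), at most $CNh^{-2}\log h$ neurons are disturbed at any time.

An undisturbed high seed has $U_i,V_i\ge z-1$. By (7), all but $N(\rho/10+x^8)$ neurons $j$ have $U_j,V_j<z-2$. Such a seed therefore receives charge at rate at least $0.9\rho-x^8$, and loses it at rate at most $0.1\rho+x^8$. All these rates lie in $[0,1]$.

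We discard three groups of seeds.

- Seeds whose number of arrivals ever falls below half its compensator minus $h/20$.
- Seeds whose number of departures ever exceeds $3/2$ times its compensator plus $h/20$.
- Seeds with $\int_0^{t_0}\mathbf 1\{i\text{ disturbed at }t\}\,(1+t)^{-1}dt>x^8$.

Suppose a given set $A\subset G$ lies in the first group. Let $f$ indicate an arrival at a member of $A$ that has not yet violated its bound. Then (3) fails with $B=1$, $\theta=1/2$ and $\lambda=|A|h/40$. A union bound over $A\subset G$ shows that w.h.p. the first group has at most $|G|/8$ members. The same argument applies to the second group. The integrals defining the third group sum to at most $CNh^{-2}\log^2h\le C|G|x^{11}\log^2h$, so that group has at most $|G|/4$ members.

At least $|G|/2$ seeds remain. Each is disturbed for a total time of at most $x^8(1+s)$ in $[0,s]$. Up to and including the first time it ceases to be high, it satisfies
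$$\sigma_i(s)\ge0.9h+0.3X_s-2x^8s-2x^8(1+s)\ge0.8h+0.2X_s,$$
where the last step uses (15). Hence it stays high up to time $\min(\tau_0,t_0)$. Conservation of charge now gives $0.1|G|X_s\le n$, so $X_s\le Cx^{-69}$. ∎

**Lemma 6.** *W.h.p. $\tau<N^3$, and for every $r$ with $t_r<N^3$ we have $\tau_r\le t_r$ and*
$$\rho_s\le x_r^c,\qquad\int_{\tau_r}^s\langle g_+\mathbf 1\{j>k_{x_r}\}\rangle\le x_r^c\qquad\text{for }\tau_r\le s\le\min(t_{r+1},\tau).\tag{16}$$

*Proof.* We use induction on $r$, starting from Lemma 5. Suppose $\tau_r\le t_r$ and that (16) holds at the earlier scales. Let $s$ be in the stated range, and suppose the configuration is sparse on $[\tau_r,s)$. Then $s$ is admissible. Lemma 4(c) gives
$$\Psi_{x_r}(\sigma(s))+[f^-]_{\tau_r}^s\le x_r+[f^+]_{\tau_r}^s.$$
Using Lemma 4(a),(c) together with (10), (12) and (13), we obtain
$$\rho_s+\tfrac12\int_{\tau_r}^s\langle f^-\rangle\le Cx_r^c\log^3(1/x_r).$$
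This is (16), with a smaller $c$ that does not depend on $r$. In particular the configuration at time $s$ is sparse too. Proceeding one step at a time gives (16) on the whole range.

Suppose next that $\tau_{r+1}>t_{r+1}$. Then $t_{r+1}$ is admissible, and (13) gives
$$M_{t_{r+1}}\le h+t_0+C\sqrt{t_{r+1}}\log t_{r+1}.$$
Since $h\le t_0\le\sqrt{t_{r+1}}$, (14) yields $t_{r+1}-t_0\le Ct_{r+1}^{0.57}\log t_{r+1}$, which is false. This completes the induction.

Finally, $\mathcal B\ge N^{-2}$, so (13) gives $\min(\tau,N^3)\le t_0+CN^2\log^2N$. ∎

We can now compare the network with the winner-take-all chain. On $[t_r,t_{r+1})$ put $\eta=x_r^{c_2}$. Choose the constant $c_2>0$ so small that, before time $\tau$,
$$\eta\ge\max(\rho^{1/5},x_r^{1/5},\varepsilon).$$
This is possible by (16). Call a neuron *active* if it is charged and lies outside $\mathcal I_\eta$. The winner-take-all rule for active neurons is
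$$\bar p_{ij}=\mathbf 1\{i\text{ is active and }j<i\}.$$

**Proposition 7.** *W.h.p., for all $t\in[t_0,\tau]$,*
$$\int_t^\tau\frac1{N^2}\sum_{i,j}|p_{ij}-\bar p_{ij}|\,ds\le Ct^{-c}.\tag{17}$$

*Proof.* Consider a time in $[t_r,\min(t_{r+1},\tau))$, and write $x=x_r$ and $T=t_{r+1}$. Only charged $i$ contribute to the integrand. We split the pairs into three classes.

*Pairs with $j\in\mathcal I_\eta$.* By (7), these contribute at most $\rho^{5/2}\le\eta\mathcal B$.

*Pairs with $i,j\notin\mathcal I_\eta$.* By (2), the two rules agree unless $|S_i-S_j|\le4\eta$. Put $\delta=\eta^{1/24}$, which lies in $[N^{-1/50},1/4]$. For $k\ge N/T$, the right side of (8) exceeds $4\eta$. So disagreement requires either $0<|i-j|<\delta i$ or $i,j\le4N/T$.

Let $\Sigma=N^{-2}\sum_{i\text{ active}}i$. This class contributes at most $2\delta\Sigma+16T^{-2}$. Counting the pairs with $\bar p_{ij}=1$ gives
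$$\Sigma-K/N^2\le\langle1\rangle+\rho^{5/2}+2\delta\Sigma+16T^{-2}.$$
Thus $\Sigma\le C(\mathcal B+T^{-2})$, and the class contributes at most $C\delta\mathcal B+CT^{-2}$.

*Pairs with $i\in\mathcal I_\eta$.* Such a neuron contributes at most $m_i/N^2$. By (6), those with $m_i\le40\max(k_x,K)$ together contribute at most
$$C(x+\rho)\rho^2\ell(\rho)/\eta^2\le C\eta^3\ell(\rho)\mathcal B.$$
By Lemma 3(a), each remaining neuron has at least $m_i/5$ targets outside the elite with $p_{ij}=1$ and gain at least $c/\ell(\rho)$. These neurons together contribute at most $C\ell(\rho)\langle g_+\mathbf 1\{j>k_x\}\rangle$.

Integrate the three bounds using (12), (13) and (16). The contribution of scale $r$ is at most $Cx_r^c$. Summing over the scales with $t_{r+1}>t$ proves (17). ∎

## 5. Power law for spike flow in-degrees

Constants may now also depend on $\alpha$ and $h$. In-degrees are evaluated at time $\tau$. Fix $t\in[t_0,N^{1/4}]$. By (11), neuron 1 holds fewer than $n$ units at time $t$, so $t<\tau$. Define
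$$Y_k=\frac1N\int_t^\tau|\{i>k:\ i\text{ is active}\}|\,ds.$$
The sequence $Y_k$ is nonincreasing. We determine it from conservation of charge.

By (17), the transfers into $\{1,\dots,k\}$ from outside during $(t,\tau]$ have compensator $kY_k+O(Nt^{-c})$. The transfers in the opposite direction have compensator $O(Nt^{-c})$. The difference of the two counts is $n$ minus the charge of this set at time $t$. Hence (10) and (11) give
$$kY_k=n+O\big(Nt^{-c}+kt\,\ell(k/N)\big).\tag{18}$$

Likewise, the arrivals at a set $A$ during $(t,\tau]$ have compensator $\sum_{j\in A}Y_j+O(Nt^{-c})$. Apply (3) with $\lambda=5|A|\ell(|A|/N)$, and bound the earlier arrivals by (11). This gives
$$\Big|\sum_{j\in A}(D_j-Y_j)\Big|\le\theta\sum_{j\in A}Y_j+CNt^{-c}+C|A|(t+\theta^{-1})\,\ell(|A|/N).\tag{19}$$
By a union bound, w.h.p. this holds for all $A$ and for any $N$ prescribed pairs $(t,\theta)$. We may use the same $c\le1$ in (18) and (19).

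Let $v=k/N$ be at most a small constant $v_0$, and choose
$$t=v^{-1/4},\qquad\theta=t^{-c/2},\qquad k'=\lceil\theta k\rceil.$$
By (18), $Y_j=(n/j)(1+O(\theta))$ for $k/2\le j\le2k$. When $|A|=k'$, the last two terms of (19) are $O(k'\theta n/k)$.

At least $k$ neurons have in-degree at least $D_{(k)}$. Among them we can choose $k'$ with ranks at least $k-k'+1\ge(1-\theta)k$. Applying (19) to this set and using the monotonicity of $Y_j$, we get
$$D_{(k)}\le(n/k)(1+C\theta).$$

At most $k-1$ neurons have in-degree above $D_{(k)}$. So among the ranks up to $k+k'-1\le(1+\theta)k$ we can choose $k'$ neurons with in-degree at most $D_{(k)}$. Now (19) gives
$$D_{(k)}\ge(n/k)(1-C\theta).$$

For $v>v_0$ we have $0\le D_{(k)}\le D_{(\lfloor v_0N\rfloor)}\le C$. After adjusting the constants, it follows that
$$\Big|D_{(k)}-\frac nk\Big|\le C\,\frac nk\Big(\frac kN\Big)^c\qquad\text{for all }1\le k\le N.\tag{20}$$

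Let $1\le d\le n$, and let $k$ be the number of in-degrees above $d$. If $k\ge1$, then $D_{(k)}>d$, so (20) gives first $k\le Cn/d$ and then $k\le(n/d)(1+Cd^{-c})$. If $k<N$, then $D_{(k+1)}\le d$ gives $k+1\ge(n/d)(1-Cd^{-c})$. If $k=N$, then $d\le C$ and this lower bound is trivial. Therefore
$$\Big|\,|\{i:D_i>d\}|-\frac nd\,\Big|\le\frac{Cn}{d^{1+c}}+1\qquad\text{for all }1\le d\le n.\tag{21}$$

Finally, take $t=N^{1/4}$. Then $Y_k=n/k+O(N^{1-c})$ for all $k$. For $j<i$, the transfers from $i$ to $j$ after time $t$ have compensator $Y_{i-1}-Y_i+O(N^{1-c})$. For $j>i$ the compensator is $O(N^{1-c})$. By (10) and (11), uniformly in $i\ne j$,
$$D_j=\frac nj+O(N^{1-c}),\qquad F_{i\to j}=\begin{cases}\dfrac{n}{i(i-1)}+O(N^{1-c})&\text{if }j<i,\\[2mm]O(N^{1-c})&\text{if }j>i.\end{cases}\tag{22}$$

At every time in $[t,\tau)$ some neuron other than 1 is active. Indeed, by (7), $|\mathcal I_\eta|\le K/100$, so $\mathcal I_\eta$ is empty when $K<100$. Thus $\tau\le t+NY_1=(1+o(1))nN$.

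On the other hand, neuron 2 must emit at least $(1/2-o(1))n$ units after time $t$. By (17), its emissions have compensator at most $\tau/N+O(N^{1-c})$. So (10) gives $\tau\ge(1/2-o(1))nN$. A unit of time consists of $N-1$ steps, and we arrive at our main result.

**Theorem 1.** *Consider the spike flow model with unbounded capacities under assumptions (W), (T) and (I). There are constants $C,c>0$, depending only on $\nu,\kappa,\bar\alpha,\alpha,h$, such that the following hold with probability tending to 1.*

(i) *The dynamics reaches the unique ground state, with all charge in the neuron of highest support, after between $nN^2/3$ and $2nN^2$ steps. It makes no further transfer up to step $\exp(N^{\kappa/3})$.*

(ii) *The resulting spike flow graph satisfies (20) and (21). In particular, it is scale-free with exponent $\gamma=2$.*

(iii) *With neurons numbered by decreasing support, its in-degrees and edge multiplicities satisfy (22).*

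Part (ii) also gives the density form of the law. If $\max(d^{1-c},d^2/n)\ll\Delta\ll d$, then $(1+o(1))n\Delta/d^2$ neurons have in-degree in $(d,d+\Delta]$.

The proof uses the acceptance rule only through (2) and the exclusion of gains below $-\varepsilon$. Theorem 1 therefore also holds for the Boltzmann machine rule $1/(1+e^{\beta\Delta\mathcal H})$. For that rule, w.h.p. no proposal with gain above $\varepsilon$ is rejected, and none with gain below $-\varepsilon$ is accepted, in the first $\exp(N^{\kappa/3})$ steps.

The exponent in assumption (T) cannot be improved.

**Proposition 8.** *Assume (W), $n/N\to\alpha\in(0,\infty)$ and $0\le\beta\le N^{-1/2}$. From any initial state, w.h.p. at least half the neurons have in-degree at least $\sqrt N$ after $2nN^2$ steps. In particular, (20) fails.*

*Proof.* Here no transfers are forbidden. Lemma 1, its consequences and (3) still apply. In every configuration, (5) shows that some charged $i$ has $R_i\le C$, and hence $U_i\le C\sqrt{\log N}$. By (4) and (7), all but $N/5$ neurons $j$ have $V_j\ge-C$. For these $j\ne i$ we have $p_{ij}\ge e^{-C\sqrt{\log N}}$.

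So the arrivals in $2nN^2$ steps at any set of at least $N/2$ neurons have compensator at least $N^{2-o(1)}$. Apply (3) with $\theta=1/2$ and $\lambda=N$, and take a union bound over the sets. W.h.p. each of them receives at least $N^{2-o(1)}$ units. None can therefore consist only of neurons with in-degree below $\sqrt N$. ∎

## 6. Conclusions

For dilute or primed initial states with total charge proportional to $N$, the winner-take-all description of the spike flow model holds in the precise sense of Proposition 7. It yields the exponent 2, the leading constant and an error term. The exponent and the constant do not depend on the weight distributions within (W) or on the temperature within (T).

The main open case is a dense initial state without priming, such as the exactly constant one. Its early evolution is a spin glass dynamics in which the interactions are as large as the supports, and we have not ruled out that it becomes trapped with many neurons still charged. Lemma 5 is the only missing step for such states. Finite capacities, for which Piękniewski and Schreiber (2008) conjecture a second power law regime, also remain open.

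## References

Albert, R., Barabási, A.-L., 2002. Statistical mechanics of complex networks. Reviews of Modern Physics 74, 47–97.

Barabási, A.-L., Albert, R., 1999. Emergence of scaling in random networks. Science 286, 509–512.

Chen, L. H. Y., Fang, X., Shao, Q.-M., 2013. From Stein identities to moderate deviations. Annals of Probability 41 (1), 262–293.

Corominas-Murtra, B., Hanel, R., Thurner, S., 2015. Understanding scaling through history-dependent processes with collapsing sample space. Proceedings of the National Academy of Sciences 112, 5348–5353.

Piersa, J., Piękniewski, F., Schreiber, T., 2010. Theoretical model for mesoscopic-level scale-free self-organization of functional brain networks. IEEE Transactions on Neural Networks 21, 1747–1758.

Piękniewski, F., Schreiber, T., 2008. Spontaneous scale-free structure of spike flow graphs in recurrent neural networks. Neural Networks 21, 1530–1536.

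Schreiber, T., 2008. Spectra of winner-take-all stochastic neural networks. arXiv:0810.3193.
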